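\documentclass[10pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dom}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\avg}{\frac1n\sum_{i=1}^n}
\newcommand{\gap}{\mathrm{gap}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\FedFW}{\textsc{FedFW}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bY}{\mathbf{Y}}
\newcommand{\bE}{\mathbf{E}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bU}{\mathbf{U}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
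\newtheorem{assumption}{Assumption}

\title{Decoding the Federated Frank-Wolfe Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the Federated Frank-Wolfe algorithm (\FedFW), clients upload extreme points of the constraint set in place of gradients, which has been put forward as a privacy benefit. We ask what the whole sequence of uploads reveals. We show that a fixed linear combination of the uploads reconstructs the individual client gradients. In the norm dual to the constraint set, the error, averaged over clients and rounds, equals the norm of the \emph{aggregate} gradient plus $\cO(t^{-1/2})$. The bound is dimension-free and needs no convexity. Its first term is optimal, and its second is optimal up to a logarithm. For convex losses on a polytope we identify the exact limit of the reconstruction. It follows that in $\ell_1$-constrained logistic regression with one binary record per client, the one-sparse uploads eventually disclose all distinct records but at most one, unless a single feature predicts every label. Finally, we prove a tight reconstruction bound for all accurate protocols without shared secrets, in terms of their failure probability.
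\end{abstract}

\section{Introduction}

We determine how much the messages of the Federated Frank-Wolfe algorithm (\FedFW) of Dadras, Banerjee, Prakhya and Yurtsever \cite{fedfw} disclose about the clients. In their setting, $n$ clients cooperate to solve
\begin{equation}\label{eq:problem}
\min_{x\in\dom}~F(x):=\avg f_i(x),
\end{equation}
where the $L$-smooth loss $f_i:\R^p\to\R$ is private to client $i$. We take $\dom$ to be a norm ball centered at the origin, with Euclidean diameter $D$. This covers the $\ell_1$, $\ell_2$ and nuclear-norm balls and the centered box. We write $\norm{\cdot}$ for the Euclidean norm, and we measure gradients and stationarity by
\[
\norm{g}_*:=\max_{s\in\dom}\ip{g}{s},\qquad \gap(x):=\max_{s\in\dom}\ip{\nabla F(x)}{x-s}.
\]
For the $\ell_1$ ball of radius $R$ we have $\norm{g}_*=R\norm{g}_\infty$, so an error bound in this norm controls every coordinate.

A \FedFW{} client sends one output of the linear minimization oracle (LMO) of $\dom$ per round. On the $\ell_1$ ball this is an index and a sign. It is argued in \cite[Section 3.2]{fedfw} that such outputs protect the data because the LMO cannot be inverted, and that noise which is harmless for convergence can add further protection. An experiment with the Deep Leakage attack \cite{zhu} supports the first point.

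One output indeed says little. The server, however, sees all of them, and each depends on the earlier ones. This raises a question that, as far as we know, has not been studied: \emph{how well do the uploads of an honest run determine the clients' gradients?} We find that they determine them up to the size of the aggregate gradient, however large the individual gradients are. At a solution, the aggregate gradient vanishes if the constraint is inactive. In statistical problems it typically shrinks with $n$, so the protection weakens as more clients join.

Section~\ref{sec:related} reviews the closest work. Section~\ref{sec:decoder} derives a linear decoder and bounds its error (Theorem~\ref{thm:main}), identifies its limit on polytopes (Theorem~\ref{thm:limit}), and uses it to recover training records exactly (Theorem~\ref{thm:records}). Section~\ref{sec:variants} treats noisy oracles, stochastic gradients, partial participation and split constraints (Theorem~\ref{thm:general}). Section~\ref{sec:beyond} shows how much of the leakage is common to all accurate protocols (Theorem~\ref{thm:universal}). Section~\ref{sec:conclusions} discusses limitations. All proofs are in the appendices.

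\section{Related Work}\label{sec:related}

\paragraph{Reconstruction Attacks.}
Training data can be recovered from shared gradients, both empirically \cite{zhu} and by analytic methods \cite{wang,shariati}. Empirical attacks also exist against sparsified and quantized gradients \cite{yue}. The multi-round attacks closest to ours are those of Gade and Vaidya \cite{gade} and of El Mrini, Cyffers and Bellet \cite{elmrini}. They recover gradients from the iterates of decentralized gradient descent, where the update rule supplies linear equations for the gradients. An LMO output on a polytope supplies only inequalities, and we know of no earlier reconstruction guarantee for \FedFW.

\paragraph{Frank-Wolfe Algorithm.}
\FedFW{} applies the Frank-Wolfe method \cite{jaggi} with a growing quadratic penalty \cite{hcgm} to a consensus formulation of \eqref{eq:problem}. Our analysis draws on the duality between Frank-Wolfe and subgradient methods \cite{bach}. The way coarse messages accumulate into a precise one is familiar from sigma-delta quantization \cite{daubechies} and error feedback \cite{ef21}. Those schemes are built to transmit their input. In \FedFW{} the same effect arises from the consensus penalty.

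\paragraph{Limits on Privacy.}
Nozari, Tallapragada and Cort\'es \cite{nozari} show that vanishing message noise cannot make an asymptotically stable algorithm differentially private. Their result concerns distinguishing two inputs and gives no reconstruction error. Nisan and Segal \cite{nisan} show that deterministic protocols for efficient allocation must reveal supporting prices, and Theorem~\ref{thm:universal}(a) adapts their argument. Lower bounds for private summation \cite{beimel,chan} combine conditional independence with anti-concentration. Theorem~\ref{thm:universal}(b) extends that approach to constrained stationarity, where accuracy restricts the sum from one side only.

\section{A Gradient Decoder for \FedFW}\label{sec:decoder}

We first recall the algorithm. Client $i$ keeps a local model $x_i^t$, and all clients start from a common public point of $\dom$. With $\bar x^t:=\avg x_i^t$, round $t$ is
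\begin{equation}\label{eq:fedfw}
r_i^t=\nabla f_i(x_i^t)+n\lambda_t(x_i^t-\bar x^t),\qquad
s_i^t\in\arg\min_{s\in\dom}\ip{r_i^t}{s},\qquad
x_i^{t+1}=(1-\eta_t)x_i^t+\eta_t s_i^t.
\end{equation}
Here $r_i^t$ is $n$ times the LMO input used in \cite{fedfw}. The client uploads $s_i^t$, an extreme point chosen with any fixed tie-breaking rule. We consider a passive \emph{observer}, such as the server, who knows the step-sizes $\eta_t$ and penalties $\lambda_t$ and sees who uploads what.

Each local model is a weighted average of the initial point and past uploads. Hence the observer can compute
\begin{equation}\label{eq:decoder}
y_i^t:=n\lambda_t(\bar x^t-x_i^t),
\end{equation}
as in Algorithm~\ref{alg}. We use $y_i^t$ as an estimate of $\nabla f_i(x_i^t)$. Its error $\nabla f_i(x_i^t)-y_i^t$ is exactly the LMO input $r_i^t$, and $-s_i^t$ is a subgradient of $\norm{\cdot}_*$ at $r_i^t$. So each upload hands the observer a subgradient of its own reconstruction error.

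\begin{algorithm}[t]
\caption{Passive decoder for \FedFW}\label{alg}
\begin{algorithmic}
\STATE \textbf{input} initial point $x_1^1=\dots=x_n^1$, step-sizes $\eta_t$, penalties $\lambda_t$
\FOR{round $t=1,2,\dots$}
\STATE Output the gradient estimates $y_i^t=n\lambda_t(\bar x^t-x_i^t)$ for $i=1,\dots,n$.
\STATE If client $i$ uploads $s_i^t$, set $x_i^{t+1}=(1-\eta_t)x_i^t+\eta_ts_i^t$. Otherwise set $x_i^{t+1}=x_i^t$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Reconstruction Guarantees}

Let $\bar g^t:=\avg\nabla f_i(x_i^t)$ be the aggregate gradient. The estimates sum to zero, so their mean error is at least $\norm{\bar g^t}_*$. We study the \emph{excess error}
\[
\Delta_t:=\avg\norm{\nabla f_i(x_i^t)-y_i^t}_*-\norm{\bar g^t}_*~\ge 0 .
\]
Let $G$ and $H$ be constants such that, for all $i$, all $x,s\in\dom$ and all $\eta\in[0,1]$,
\begin{equation}\label{eq:constants}
\frac1n\sum_{j=1}^n\max_{u\in\dom}\norm{\nabla f_j(u)}^2\le G^2,\qquad
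\norm{\nabla f_i(x+\eta(s-x))-\nabla f_i(x)}\le\eta H .
\end{equation}
One can always take $H=LD$. In the next assumption $q$ is the participation probability, which equals $1$ until Section~\ref{sec:variants}.

\begin{assumption}[Schedule]\label{as:schedule}
We have $\eta_t\in(0,1]$ and $0\le 1/\eta_{t+1}-1/\eta_t\le q/2$, and $\mu:=n\lambda_t\sqrt{\eta_t}>0$ does not depend on $t$.
\end{assumption}

Every schedule analyzed in \cite{fedfw} satisfies this assumption. We call $\eta_t=\frac{2}{t+1}$, $\lambda_t=\lambda_0\sqrt{t+1}$ the \emph{standard schedule}.

\begin{theorem}\label{thm:main}
Run \FedFW{} on smooth, possibly non-convex losses under Assumption~\ref{as:schedule}, and put $K:=G+H+\mu D$. If $\eta_t\le\frac14$ and $1\le m\le\min\{t,1/\eta_t\}$, then
\[
\frac1m\sum_{k=t-m+1}^{t}\Delta_k\le\frac{14K^2}{m\eta_t\, n\lambda_t}.
\]
In particular, for the standard schedule and $t\ge7$, the mean of $\Delta_k$ over $t/2<k\le t$ is at most $18K^2/(n\lambda_0\sqrt{t+1})$.
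\end{theorem}

For the non-convex schedule $\eta_t=T^{-2/3}$, $\lambda_t=\lambda_0T^{1/3}$, the theorem gives $\cO(T^{-1/3})$ on every window of $\lfloor T^{2/3}\rfloor$ rounds. For both schedules, the excess error decays at the rate proved in \cite{fedfw} for the optimization error. The proof does not use convergence of the optimization. The next result shows that no other decoder does substantially better in the worst case.

\begin{proposition}\label{prop:sharp}
Consider arbitrary gradient estimates computed from the uploads, and measure their mean error over the clients in $\norm{\cdot}_*$.
\begin{enumerate}
\item[(a)] For any $\dom$ and any $\beta<1$, no estimates have error at most $\beta\norm{\bar g^t}_*+o(1)$ as $t\to\infty$ on all instances with linear losses.
\item[(b)] For each $t\ge2$ there is a family of instances on a unit $\ell_1$ ball, with $n=2$, $G=1$, $H=0$ and zero aggregate gradient, on which all estimates based on $t$ rounds have worst-case error $\Omega((t\log t)^{-1/2})$.
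\end{enumerate}
\end{proposition}

For convex losses we can say more. Let $x^*$ solve \eqref{eq:problem}. With the standard schedule, $\nabla f_i(x_i^t)\to\nabla f_i(x^*)$ (Lemma~\ref{lem:grad}), so $\norm{\bar g^t}_*\to\norm{\nabla F(x^*)}_*$. The zero-sum estimates that attain this error form the set
\begin{equation}\label{eq:dualset}
\cY:=\Big\{[y_1,\dots,y_n]~:~\sum_{i=1}^ny_i=0,\quad\avg\norm{\nabla f_i(x^*)-y_i}_*\le\norm{\nabla F(x^*)}_*\Big\}.
\end{equation}
This set is compact and convex, and it contains the centered gradients $y_i=\nabla f_i(x^*)-\nabla F(x^*)$. If $\nabla F(x^*)=0$, its only element consists of the true gradients.

\begin{theorem}\label{thm:limit}
Suppose $\dom$ is a polytope and the losses are convex and $L$-smooth. For the standard schedule with any $\lambda_0>0$, the estimates $[y_1^t,\dots,y_n^t]$ converge to the element of $\cY$ of least Frobenius norm.
\end{theorem}

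\begin{remark}
The estimates follow a subgradient method with vanishing Tikhonov regularization, and least-norm selection is known for the corresponding continuous flows \cite{cominetti}. The usual discrete argument needs the squared step-size to be negligible compared with the shrinkage per step. In \FedFW{} both have order $1/t$. We handle this with a margin argument in the style of the perceptron analysis \cite{novikoff}.
\end{remark}

\subsection{Recovery of Training Data}\label{sec:records}

Consider logistic regression over the $\ell_1$ ball of radius $R$, the constraint that appeared most private in the experiment of \cite{fedfw}. Client $i$ holds features $a_i\in\{\pm1\}^p$ and a label $b_i\in\{\pm1\}$, and
\[
f_i(x)=\log\big(1+e^{-\ip{v_i}{x}}\big),\qquad v_i:=b_ia_i .
\]
We call $v_i$ the \emph{record} of client $i$. If one feature is an intercept, the record determines both $a_i$ and $b_i$. The observer's guess is
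\[
\hat v_i^t:=\sign(x_i^t-\bar x^t).
\]

\begin{theorem}\label{thm:records}
Run \FedFW{} on this problem with the standard schedule.
\begin{enumerate}
\item[(a)] Suppose no coordinate has the same value in all $n$ records. For every $R>0$ and $\lambda_0>0$ there are a round $t_0$ and a vector $v^\circ$ such that $\hat v_i^t=v_i$ for all $t\ge t_0$ and all clients with $v_i\neq v^\circ$.
\item[(b)] Let $\lambda_0=\sqrt p/n$ and $t\ge\max\{p,7\}$. For arbitrary records, the fraction of clients with $\hat v_i^k\ne v_i$, averaged over $t/2<k\le t$, is at most
\[
(1+e^R)\norm{\nabla F(x^*)}_\infty+C_R\,(p/t)^{1/4},
\]
where $C_R$ depends only on $R$.
\item[(c)] If the data are i.i.d.\ from a logistic model whose parameter satisfies $\norm{x^\natural}_1\le R/2$, with any distribution of features, then $\Ex\norm{\nabla F(x^*)}_\infty\le3\sqrt{2\log(2p)/n}$.
\end{enumerate}
\end{theorem}

Part (a) needs no statistical model and holds even when the aggregate gradient is large. Its hypothesis cannot be dropped: if a coordinate is constant, all clients may upload the corresponding vertex forever. The choice of $\lambda_0$ in (b) has the scaling in $n$ and $p$ that balances the convergence bound in Lemma~\ref{lem:grad}. By (b) and (c), for fixed $R$ and $n\gg\log p$, the observer reads an expected $99\%$ of the records exactly after $\cO(p)$ rounds. A record has $p$ bits and an upload has $\log_2(2p)$, so this is within a logarithmic factor of sending the records outright.

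\section{Design Variants of \FedFW}\label{sec:variants}

Several variants from \cite{fedfw} fit into one model with three additional features.
\begin{itemize}
\item Client $i$ works over a centered norm ball $\dom_i\supseteq\dom$ with dual norm $\norm{\cdot}_{*,i}$, and $n_0\ge1$ of these balls equal $\dom$. The constants in \eqref{eq:constants} now refer to each client's own ball, and $D$ bounds all diameters.
\item The oracle returns a possibly random $s_i^t\in\dom_i$ with $\ip{r_i^t}{s_i^t}=-\norm{r_i^t}_{*,i}+\epsilon_i^t$. We put $\epsilon_t:=\Ex\avg\epsilon_i^t$.
\item Conditionally on the past and on all $s_i^t$, each client takes part with probability $q$. An absent client sends nothing and keeps its model. The mean $\bar x^t$ is still taken over all clients.
\end{itemize}
Algorithm~\ref{alg} applies unchanged, and we now set $\Delta_t:=\avg\norm{r_i^t}_{*,i}-\norm{\bar g^t}_*$.

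\begin{theorem}\label{thm:general}
In this model, suppose Assumption~\ref{as:schedule} holds and put $K:=\sqrt{n/n_0}\,(G+H)+\mu D$. If $q\eta_t\le\frac14$ and $1\le m\le\min\{t,1/(q\eta_t)\}$, then
\[
\frac1m\sum_{k=t-m+1}^{t}\Ex\Delta_k\le\frac{14\big(K^2+\max_{k\le t}n\lambda_k\epsilon_k\big)}{m\,q\eta_t\, n\lambda_t}.
\]
\end{theorem}

Below we switch on one feature at a time and take $m=\lfloor1/(q\eta_t)\rfloor$.

\subsection{\FedFW{} with noisy oracles}

The additive error tolerated by the Frank-Wolfe analysis \cite{jaggi} is the step-size times the curvature, which here is of order $\sqrt{\eta_t}$. Such errors keep $n\lambda_t\epsilon_t$ bounded and change only the constant in Theorem~\ref{thm:main}. With the standard schedule, the bound tends to zero whenever $\epsilon_t\to0$.

For other perturbations, including multiplicative ones, we use the Frank-Wolfe gap of the penalized objective, $\widehat\gap_t:=\avg\max_{s\in\dom}\ip{r_i^t}{x_i^t-s}$. This is the quantity that the non-convex analysis in \cite{fedfw} drives to zero. However the local models in $\dom$ were produced,
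\begin{equation}\label{eq:static}
\Delta_t\le\widehat\gap_t+\frac{G^2}{4n\lambda_t}.
\end{equation}
Thus any noise in the oracle that leaves this gap small also leaves the decoder accurate.

\subsection{\FedFW{} with stochastic gradients}

\textsc{FedFW-sto} replaces $\nabla f_i(x_i^t)$ in the oracle call by a running average of unbiased gradient samples of variance at most $\sigma^2$. This is an inexact oracle for the true $r_i^t$. With the parameters of \cite[Theorem 3]{fedfw} we have $\epsilon_t=\cO(t^{-1/3})$; see Appendix~\ref{app:variants}. The observer therefore recovers the noise-free gradients with mean excess error $\cO(t^{-1/3})$.

\subsection{\FedFW{} with partial client participation}

The schedule proposed for this case is $\eta_t=2/(q(t-1)+2)$ and $\lambda_t=\lambda_0\sqrt{q(t-1)+2}$. For $t\ge\max\{7,2/q\}$, Theorem~\ref{thm:general} gives mean excess error $\cO((qt)^{-1/2})$. This again matches the optimization rate in \cite{fedfw}.

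\subsection{\FedFW{} with split constraints}

It is suggested in \cite[Section 4.3]{fedfw} that slow clients use a simpler superset of $\dom$. Let $I$ be a set of clients whose balls contain the Euclidean $\tau$-neighborhood of $\dom$. For these clients $\norm{r}_{*,i}\ge\norm{r}_*+\tau\norm{r}$. Since $\avg\norm{r_i^t}_*\ge\norm{\bar g^t}_*$, we get
\[
\frac1n\sum_{i\in I}\norm{\nabla f_i(x_i^t)-y_i^t}\le\frac{\Delta_t}{\tau}.
\]
The aggregate gradient has disappeared from the bound, so the gradients of these clients are recovered completely, in Euclidean norm.

\section{Beyond \FedFW}\label{sec:beyond}

We now ask whether another choice of messages could avoid the leakage. A \emph{protocol} is a finite exchange in which each message depends on the earlier messages and on the sender's own loss and private coins. The \emph{transcript} consists of all messages, any public coins, and the output $\hat x\in\dom$. The parties share no secrets, and the observer has unlimited computing power.

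\begin{theorem}\label{thm:universal}
Consider any protocol for problem \eqref{eq:problem}, with convex or non-convex losses.
\begin{enumerate}
\item[(a)] Suppose the protocol is deterministic and achieves $\gap(\hat x)\le\varepsilon$ on every input in a product class $\mathcal F_1\times\dots\times\mathcal F_n$. Then the transcript determines numbers $y_i(u)$ such that, for every such input and every $u\in\dom$,
\[
\avg\big|\ip{\nabla f_i(\hat x)}{u}-y_i(u)\big|\le\norm{\nabla F(\hat x)}_*+\varepsilon .
\]
\item[(b)] Suppose the losses are drawn independently from known distributions, and the protocol, possibly randomized, has $\Pr[\gap(\hat x)>\varepsilon]\le\delta$. Then the observer can sample vectors $y_1,\dots,y_n$ such that, for every $u\in\dom$, every $\theta\ge0$ and every integer $1\le k\le n$,
\[
\avg\big|\ip{\nabla f_i(\hat x)-y_i}{u}\big|\le6\sqrt{n/k}\,(\theta+\varepsilon)
\]
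with probability at least $1-2\cdot11^k\delta-2\Pr[\norm{\nabla F(\hat x)}_*>\theta]$.
\end{enumerate}
\end{theorem}

\begin{remark}
In (b) one takes $k$ of order $\min\{n,\log(1/\delta)\}$. The resulting factor $\sqrt{n/\log(1/\delta)}$ is optimal for $\log(1/\delta)\le n$. It is attained when each client perturbs its loss once, in the spirit of \cite{nozari}; see Appendix~\ref{app:tight}. Theorem~\ref{thm:universal} treats one direction $u$ at a time and its decoder need not be efficient. For \FedFW, Theorem~\ref{thm:main} controls all directions at once with a linear decoder.
\end{remark}

\begin{corollary}\label{cor:universal}
In the model of Theorem~\ref{thm:records}(c), with the data distribution known to the observer, fix $R$ and let $n,p\to\infty$ with $\log p=o(n)$. Suppose a protocol achieves $\gap(\hat x)\le R\sqrt{(\log p)/n}$ with failure probability $p^{-\omega(1)}$. Then its transcript reveals all but an expected $o(1)$ fraction of the $np$ entries of the records.
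\end{corollary}

\section{Conclusions}\label{sec:conclusions}

The uploads of \FedFW{} encode the client gradients up to the size of their average, and a linear decoder reads them at the rate at which the method is guaranteed to optimize. In sparse logistic regression this is enough to recover the records exactly. Oracle noise of the size tolerated by the convergence analysis does not prevent it, and a directional form of the leakage is shared by every sufficiently accurate and reliable protocol without shared secrets.

Our results have several limitations. The observer must be able to attribute uploads to clients, so we do not cover secure aggregation \cite{bonawitz}. What the aggregated uploads reveal remains open. The finite-time bounds average over clients and rounds, while Theorems~\ref{thm:limit} and~\ref{thm:records}(a) hold for individual clients but give no rate. For clients with many records we recover gradients, and a separate inversion step would be needed to recover data. We do not analyze the decoder for the augmented Lagrangian variant \textsc{FedFW+}, and we report no experiments.

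\appendix

\section{Analysis of the Decoder in the General Case}\label{app:general}

Bold letters denote $p\times n$ matrices with one column per client. Thus $\bX^t,\bS^t,\bY^t,\bG^t$ have columns $x_i^t$, $s_i^t$, $y_i^t$, $\nabla f_i(x_i^t)$. We use the normalized inner product $\ip{\bA}{\mathbf B}:=\avg\ip{a_i}{b_i}$ and its norm $|\bA|$. Let $\mathcal H$ be the space of matrices whose columns sum to zero. The orthogonal projection $P$ onto $\mathcal H$ subtracts the mean column. Put
\[
\mu_t:=n\lambda_t,\qquad\alpha_t:=q\eta_t,\qquad\gamma_t:=\alpha_t\mu_{t+1},\qquad\kappa_t:=1-(1-\alpha_t)\frac{\mu_{t+1}}{\mu_t},
\]
so that $\bY^t=-\mu_tP\bX^t$. Assumption~\ref{as:schedule} gives $1\le\mu_{t+1}^2/\mu_t^2=\eta_t/\eta_{t+1}\le1+\alpha_t/2$. Hence
\begin{equation}\label{eq:params}
1\le\frac{\mu_{t+1}}{\mu_t}\le1+\frac{\alpha_t}{4},\qquad
\frac34\alpha_t\le\kappa_t\le\alpha_t,\qquad
\eta_t\mu_{t+1}^2\le\frac32\mu^2,\qquad
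\gamma_t^2\le\frac32\alpha_t\mu^2 .
\end{equation}

\subsection{Proof of Theorems~\ref{thm:main} and~\ref{thm:general}}

We prove Theorem~\ref{thm:general} in three parts. Part \textbf{(a)} defines an error matrix and shows that the uploads point against it. Part \textbf{(b)} derives a recursion for its norm, and part \textbf{(c)} sums the recursion.

\medskip\noindent\textbf{(a)}
Let $\pi_i=n/n_0$ if $\dom_i=\dom$ and $\pi_i=0$ otherwise, and put $\chi=\sqrt{n/n_0}$. For a matrix $\bA$ with mean column $\bar a$, define $\Pi\bA:=\bA-\bar a\pi^\top\in\mathcal H$. We have $\Pi\bA=P\bA-\bar a(\pi-\mathbf 1)^\top$ and $|\bA|^2=|P\bA|^2+\norm{\bar a}^2$. By the Cauchy-Schwarz inequality,
\[
|\Pi\bA|\le|P\bA|+\sqrt{\chi^2-1}\,\norm{\bar a}\le\chi|\bA| .
\]
Define $\bE^t:=\Pi\bG^t-\bY^t\in\mathcal H$. Its columns are $r_i^t-\pi_i\bar g^t$. Since $s_i^t\in\dom$ whenever $\pi_i>0$, and the $\pi_i$ have mean one,
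\begin{equation}\label{eq:descent}
\ip{\bE^t}{P\bS^t}=\avg\ip{r_i^t}{s_i^t}-\avg\pi_i\ip{\bar g^t}{s_i^t}\le-\Delta_t+\avg\epsilon_i^t .
\end{equation}
Also $\Delta_t\ge0$, because $\norm{\cdot}_{*,i}\ge\norm{\cdot}_*$ and the $r_i^t$ have mean $\bar g^t$.

\medskip\noindent\textbf{(b)}
Let $\xi_i\in\{0,1\}$ indicate participation in round $t$, and let $\Ex_t$ be the expectation given the past and $\bS^t$. Put $h_i:=\nabla f_i(x_i^t+\eta_t(s_i^t-x_i^t))-\nabla f_i(x_i^t)$, so $\norm{h_i}\le\eta_tH$. Then
\[
\bX^{t+1}=(1-\alpha_t)\bX^t+\alpha_t\bS^t+\mathbf N,\qquad\bG^{t+1}=\bG^t+\bA+\mathbf M,
\]
where $\mathbf N$, $\bA$ and $\mathbf M$ have columns $(\xi_i-q)\eta_t(s_i^t-x_i^t)$, $qh_i$ and $(\xi_i-q)h_i$. Substituting into the definition of $\bE^{t+1}$ gives
\[
\bE^{t+1}=(1-\kappa_t)\bE^t+\gamma_tP\bS^t+\bU+\mathbf W,\qquad
\bU:=\kappa_t\Pi\bG^t+\Pi\bA,\qquad\mathbf W:=\Pi\mathbf M+\mu_{t+1}P\mathbf N .
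\]
Only $\mathbf W$ depends on the $\xi_i$, and $\Ex_t\mathbf W=0$. Using \eqref{eq:params}, $|P\bS^t|\le D/2$ and $\Ex_t(\xi_i-q)^2\le q$, we get
\begin{gather*}
|\bU|\le\alpha_t\chi(G+H),\qquad
|\gamma_tP\bS^t+\bU|\le\sqrt{\alpha_t}\,\mu D+\alpha_t\chi(G+H)\le\sqrt{\alpha_t}\,K,\\
\big(\Ex_t|\mathbf W|^2\big)^{1/2}\le\sqrt{\alpha_t\eta_t}\,(\chi H+\mu_{t+1}D)\le\sqrt{\tfrac32\alpha_t}\,K .
\end{gather*}
By Young's inequality,
\[
2(1-\kappa_t)\ip{\bE^t}{\bU}\le\kappa_t(1-\kappa_t)|\bE^t|^2+\frac{|\bU|^2}{\kappa_t}\le\kappa_t(1-\kappa_t)|\bE^t|^2+\frac43\alpha_tK^2 .
\]
We expand the square and use $1+\frac32+\frac43\le4$ to obtain
\[
\Ex_t|\bE^{t+1}|^2\le(1-\kappa_t)|\bE^t|^2+2(1-\kappa_t)\gamma_t\ip{\bE^t}{P\bS^t}+4\alpha_tK^2 .
\]
Now fix $t$, and write $Q:=K^2+\max_{k\le t}\mu_k\epsilon_k$ and $e_k:=\Ex|\bE^k|^2$. We insert \eqref{eq:descent} and use $2\gamma_k\epsilon_k\le\frac52\alpha_k\mu_k\epsilon_k$. For all $k\le t$ this yields
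\begin{equation}\label{eq:recursion}
e_{k+1}\le(1-\kappa_k)e_k-2(1-\kappa_k)\gamma_k\Ex\Delta_k+4\alpha_kQ .
\end{equation}

\medskip\noindent\textbf{(c)}
Since $\bY^1=0$, we have $e_1\le\chi^2G^2\le Q$. As $\Delta_k\ge0$ and $4\alpha_k\le\frac{16}{3}\kappa_k$, induction in \eqref{eq:recursion} gives
\begin{equation}\label{eq:bounded}
e_k\le\tfrac{16}{3}Q\qquad(k\le t+1).
\end{equation}
Let $t-m<k\le t$. Then $1/\alpha_k\ge1/\alpha_t-m/2\ge1/(2\alpha_t)$, so $\kappa_k\le\alpha_k\le2\alpha_t\le\frac12$. Moreover, $\gamma_k\ge\alpha_k\mu_k=q\mu\sqrt{\eta_k}\ge\alpha_t\mu_t$. Summing \eqref{eq:recursion} over these $k$, we find
\[
\alpha_t\mu_t\sum_{k=t-m+1}^t\Ex\Delta_k\le\tfrac{16}3Q+8m\alpha_tQ\le14Q .
\]
This is Theorem~\ref{thm:general}. Theorem~\ref{thm:main} is the deterministic case $q=1$, $n_0=n$, $\epsilon_k=0$. For its last claim take $m=\lfloor1/\eta_t\rfloor$, which satisfies $m\eta_t\ge4/5$. \hfill$\square$

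\subsection{Proofs for noisy oracles and stochastic gradients}\label{app:variants}

For \eqref{eq:static}, split $x_i^t=\bar x^t+(x_i^t-\bar x^t)$ in the definition of $\widehat\gap_t$. This gives
\[
\avg\norm{r_i^t}_*=\widehat\gap_t-\ip{\bar g^t}{\bar x^t}-\ip{\bG^t}{P\bX^t}-\mu_t|P\bX^t|^2\le\widehat\gap_t+\norm{\bar g^t}_*+\frac{G^2}{4\mu_t}.
\]

For \textsc{FedFW-sto} we repeat an estimate from \cite{mokhtari}. The parameters are $\eta_t=9/(t+8)$ and $\lambda_t=\lambda_0\sqrt{t+8}$, and the running average gives weight $\rho_t=4(t+7)^{-2/3}$ to the new sample. Let $z_i^t$ be this average minus $\nabla f_i(x_i^t)$. The upload minimizes $\ip{r_i^t+z_i^t}{\cdot}$, so $\epsilon_i^t\le D\norm{z_i^t}$. Since $\rho_1=1$, we have $\Ex\norm{z_i^1}^2\le\sigma^2$. For $t\ge2$, unbiasedness and Young's inequality give
\[
\Ex\norm{z_i^t}^2\le(1-\rho_t)\Ex\norm{z_i^{t-1}}^2+\frac{\eta_{t-1}^2H^2}{\rho_t}+\rho_t^2\sigma^2=(1-\rho_t)\Ex\norm{z_i^{t-1}}^2+\frac{C}{(t+7)^{4/3}},
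\]
where $C=\frac{81}4H^2+16\sigma^2$. For $w\ge1$ we have $w^{-2/3}-3w^{-4/3}\le(w+1)^{-2/3}$. Induction therefore gives $\Ex\norm{z_i^t}^2\le C(t+8)^{-2/3}$, and $\epsilon_t=\cO(t^{-1/3})$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:sharp}}

\textbf{(a)} Choose $c\ne0$ such that $\ip{c}{\cdot}$ has a unique minimizer on $\dom$. Give every client the loss $\tau\ip{c}{x}$, where $\tau\in(0,1]$. The local models stay equal, so the penalty vanishes and the uploads do not depend on $\tau$. Estimates with the stated guarantee for both $\tau$ and $1$ would force $(1-\tau)\norm{c}_*\le\beta(1+\tau)\norm{c}_*$, by the triangle inequality. This fails for small $\tau$.

\medskip\noindent\textbf{(b)} Let $f_1(x)=-f_2(x)=\ip{c}{x}$ with $c\in\{\pm p^{-1/2}\}^p$. There are $2^p$ instances and at most $(2p)^{2t}$ upload sequences of $t$ rounds. For some $p=\cO(t\log t)$ the first number is larger, so two instances give the same uploads. For each client, their gradients differ by $2p^{-1/2}$ in the $\ell_\infty$ norm. Hence the mean error is at least $p^{-1/2}$ on one of the two. \hfill$\square$

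\section{Analysis of the Decoder in the Convex Case}

In this appendix the losses are convex and we run \eqref{eq:fedfw} with the standard schedule. Let $\bG^*$ have columns $\nabla f_i(x^*)$. We use one bound from \cite[Appendix B.1]{fedfw}: for $t\ge2$,
\begin{equation}\label{eq:source}
\avg f_i(x_i^t)+\frac{\mu_{t-1}}2|P\bX^t|^2-F(x^*)\le\frac{2LD^2}{t}+\frac{2n\lambda_0D^2}{\sqrt t}.
\end{equation}

\begin{lemma}\label{lem:grad}
For $t\ge2$ we have $|\bG^t-\bG^*|^2\le2L\beta_t$, where
\[
\beta_t:=\frac{2LD^2}{t}+\Big(2n\lambda_0D^2+\frac{G^2}{2n\lambda_0}\Big)\frac1{\sqrt t}.
\]
\end{lemma}
\begin{proof}
By convexity and smoothness,
\begin{align*}
\frac{|\bG^t-\bG^*|^2}{2L}&\le\avg\big(f_i(x_i^t)-f_i(x^*)-\ip{\nabla f_i(x^*)}{x_i^t-x^*}\big)\\
&=\avg f_i(x_i^t)-F(x^*)-\ip{\nabla F(x^*)}{\bar x^t-x^*}-\ip{\bG^*}{P\bX^t}.
\end{align*}
Optimality of $x^*$ gives $\ip{\nabla F(x^*)}{\bar x^t-x^*}\ge0$. Also $-\ip{\bG^*}{P\bX^t}\le\frac{\mu_{t-1}}2|P\bX^t|^2+\frac{G^2}{2\mu_{t-1}}$. Now apply \eqref{eq:source} with $\mu_{t-1}=n\lambda_0\sqrt t$.
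\end{proof}

\begin{lemma}\label{lem:floor}
If $F$ is convex, $x\in\dom$ and $x^\natural\in\frac12\dom$, then $\norm{\nabla F(x)}_*\le3\norm{\nabla F(x^\natural)}_*+2\,\gap(x)$.
\end{lemma}
\begin{proof}
Let $g=\nabla F(x)$. Then $-\ip{g}{x}=\norm{g}_*-\gap(x)$ and $\ip{g}{x^\natural}\ge-\frac12\norm{g}_*$. By monotonicity of $\nabla F$,
\[
\tfrac12\norm{g}_*-\gap(x)\le\ip{g}{x^\natural-x}\le\ip{\nabla F(x^\natural)}{x^\natural-x}\le\tfrac32\norm{\nabla F(x^\natural)}_* .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:limit}}

The estimates satisfy
\begin{equation}\label{eq:Yrec}
\bY^{t+1}=\bY^t-\kappa_t\bY^t-\gamma_tP\bS^t,\qquad\kappa_t=\Theta(t^{-1}),\qquad\gamma_t=\Theta(t^{-1/2}),
\end{equation}
and they are bounded by \eqref{eq:bounded}. For each of the finitely many matrices $\bS$ whose columns are vertices of $\dom$, define the affine function
\[
\ell_{\bS}(\bY):=\ip{\bY-\bG^*}{\bS}-\norm{\nabla F(x^*)}_*,\qquad\bY\in\mathcal H .
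\]
Its gradient in $\mathcal H$ is $P\bS$. The maximum of these functions is
\[
\psi(\bY)=\avg\norm{\nabla f_i(x^*)-y_i}_*-\norm{\nabla F(x^*)}_*,
\]
which is non-negative on $\mathcal H$ and vanishes exactly on $\cY$. Since $\bS^t$ maximizes $\ip{\bY^t-\bG^t}{\cdot}$, Lemma~\ref{lem:grad} gives
\begin{equation}\label{eq:active}
\ell_{\bS^t}(\bY^t)\ge\psi(\bY^t)-D|\bG^t-\bG^*|=\psi(\bY^t)-o(1).
\end{equation}
In part \textbf{(a)} we show that $\bY^t$ approaches $\cY$. In part \textbf{(b)} we follow its motion along $\cY$.

\medskip\noindent\textbf{(a)}
Let $\tilde\bY^t$ be the projection of $\bY^t$ onto $\cY$, and let $d_t:=|\bY^t-\tilde\bY^t|$. By \eqref{eq:active},
\[
\ip{\bY^t-\tilde\bY^t}{P\bS^t}=\ell_{\bS^t}(\bY^t)-\ell_{\bS^t}(\tilde\bY^t)\ge\psi(\bY^t)-o(1).
\]
Since the iterates are bounded and $\kappa_t+\gamma_t^2=o(\gamma_t)$, equation \eqref{eq:Yrec} yields
\[
d_{t+1}^2\le|\bY^{t+1}-\tilde\bY^t|^2\le d_t^2-2\gamma_t\big(\psi(\bY^t)-o(1)\big).
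\]
Fix $\tau>0$. By compactness there is $c>0$ such that $\psi(\bY^t)\ge c$ whenever $d_t\ge\tau$. So for large $t$, $d_t\ge\tau$ implies $d_{t+1}^2\le d_t^2-c\gamma_t$. Also, $d_t<\tau$ implies $d_{t+1}\le2\tau$ for large $t$, because the steps tend to zero. As $\sum_t\gamma_t=\infty$, the distance eventually drops below $\tau$ and then stays at most $2\tau$. Hence $d_t\to0$.

\medskip\noindent\textbf{(b)}
Let $\Lambda$ be the orthogonal projection onto $\mathrm{span}(\cY-\cY)$. Fix $\bZ$ in the relative interior of $\cY$, and put $\mathbf V^t:=\Lambda(\bY^t-\bZ)$. Since $\Lambda$ fixes $\tilde\bY^t-\bZ$, part (a) gives
\begin{equation}\label{eq:V}
\mathbf V^t=\tilde\bY^t-\bZ+o(1)=\bY^t-\bZ+o(1).
\end{equation}
From \eqref{eq:Yrec},
\begin{equation}\label{eq:Vrec}
|\mathbf V^{t+1}|^2\le|\mathbf V^t|^2-2\kappa_t\ip{\mathbf V^t}{\bY^t}+2\kappa_t^2|\bY^t|^2-2\gamma_t\Big[\ip{\mathbf V^t}{P\bS^t}-\gamma_t|\Lambda P\bS^t|^2\Big].
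\end{equation}
We claim that the bracket is non-negative for large $t$. It is zero if $\Lambda P\bS^t=0$. If $\Lambda P\bS\ne0$, then $\ell_{\bS}$ is non-constant and non-positive on $\cY$, so it is negative at the relative interior point $\bZ$. There are finitely many such $\bS$, so some $c'>0$ satisfies $\ell_{\bS}(\bZ)\le-c'$ for all of them. When $\bS^t$ is one of them, \eqref{eq:active} and \eqref{eq:V} show that the bracket equals
\[
\ell_{\bS^t}(\bY^t)-\ell_{\bS^t}(\bZ)+o(1)\ge c'-o(1).
\]
This proves the claim.

Next, put $\omega(\bZ):=\max_{\bY\in\cY}\ip{\bZ-\bY}{\bZ}$. By \eqref{eq:V},
\[
\ip{\mathbf V^t}{\bY^t}=|\mathbf V^t|^2+\ip{\mathbf V^t}{\bZ}\ge|\mathbf V^t|^2-\omega(\bZ)-o(1).
\]
Thus \eqref{eq:Vrec} becomes
\[
|\mathbf V^{t+1}|^2\le(1-2\kappa_t)|\mathbf V^t|^2+2\kappa_t\big(\omega(\bZ)+o(1)\big).
\]
Since $\kappa_t\to0$ and $\sum_t\kappa_t=\infty$, we conclude that $\limsup_t|\bY^t-\bZ|^2\le\omega(\bZ)$. The function $\omega$ is continuous, and it vanishes at the least-norm element $\bY^\circ$ of $\cY$ by the optimality condition for $\bY^\circ$. Letting $\bZ\to\bY^\circ$ within the relative interior gives $\bY^t\to\bY^\circ$. \hfill$\square$

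\subsection{Proof of Theorem~\ref{thm:records}}

Here $\nabla f_i(x)=-c_i(x)v_i$, where $c_i(x):=(1+e^{\ip{v_i}{x}})^{-1}$ is at least $(1+e^R)^{-1}$ on $\dom$. Also $\hat v_i^t=-\sign(y_i^t)$. For any vector $y$,
\begin{equation}\label{eq:signs}
\norm{\nabla f_i(x)-y}_\infty<c_i(x)\quad\Longrightarrow\quad-\sign(y)=v_i,
\end{equation}
and in particular $y$ then has no zero entry.

\medskip\noindent\textbf{(a)}
Let $[y_1,\dots,y_n]$ be the limit from Theorem~\ref{thm:limit}. Write $c_i:=c_i(x^*)$, $r_i:=-c_iv_i-y_i$ and $\theta_i:=\norm{r_i}_\infty$. Call client $i$ \emph{exposed} if $\theta_i<c_i$. By \eqref{eq:signs}, an exposed client has $\hat v_i^t=v_i$ for all large $t$. It remains to show that all other clients hold the same record.

Since no coordinate is constant across the records, \eqref{eq:dualset} gives
\[
\sum_i\theta_i\le\Big\|\sum_ic_iv_i\Big\|_\infty<\sum_ic_i .
\]
So some client $l$ is exposed, and $y_l$ has no zero entry.

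We use minimality as follows. Suppose the vectors $w_m$ sum to zero and $\sum_m\norm{r_m-\tau w_m}_\infty\le\sum_m\theta_m$ for all small $\tau>0$. Then the vectors $y_m+\tau w_m$ form an element of $\cY$, and therefore
\begin{equation}\label{eq:firstorder}
\sum_m\ip{y_m}{w_m}\ge0 .
\end{equation}

\emph{An unexposed client $i$ has $y_i=0$.}
Let $J:=\{j:|r_{ij}|=\theta_i\}$, and note that $\theta_i\ge c_i>0$. Define $d_j=\sign(r_{ij})$ for $j\in J$ and $d_j=-\sign(y_{ij})$ for $j\notin J$. Take $w_i=(1-\frac1n)d$ and $w_m=-\frac1nd$ for $m\ne i$. For small $\tau$, the norm of $r_i$ drops by $\tau(1-\frac1n)$, and each of the other $n-1$ norms grows by at most $\tau/n$. So \eqref{eq:firstorder} applies, and as $\sum_my_m=0$ it reads $\ip{y_i}{d}\ge0$. For $j\in J$ we have
\[
d_jy_{ij}=-c_id_jv_{ij}-\theta_i\le c_i-\theta_i\le0 .
\]
Hence $d_jy_{ij}=-|y_{ij}|$ for every $j$, and $\ip{y_i}{d}=-\norm{y_i}_1$. This forces $y_i=0$.

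\emph{Two unexposed clients $i$ and $k$ have $v_i=v_k$.}
By the previous step, $r_i=-c_iv_i$ and $r_k=-c_kv_k$. Suppose $v_{kj}=-v_{ij}$ for some $j$. Let $e$ be the $j$th unit vector multiplied by $v_{ij}$. For a client $m\notin\{i,k\}$, take
\[
w_i=-(v_i+e),\qquad w_k=-v_k,\qquad w_m=v_i+v_k+e,
\]
and let the other perturbations be zero. For small $\tau$, the norms of $r_i$ and $r_k$ each drop by at least $\tau$. The norm of $r_m$ grows by at most $2\tau$, because the $j$th entry of $v_i+v_k$ is zero. So \eqref{eq:firstorder} gives $\ip{y_m}{v_i+v_k+e}\ge0$. This also holds for $m\in\{i,k\}$, where $y_m=0$. These $n$ numbers sum to zero, so each is zero. Exchanging the roles of $i$ and $k$ gives $\ip{y_m}{v_i+v_k-e}=0$ as well. Hence $y_{mj}=0$ for all $m$, which contradicts $y_{lj}\ne0$.

\medskip\noindent\textbf{(b)}
By \eqref{eq:signs}, a wrong guess in round $k$ requires $\norm{r_i^k}_\infty\ge(1+e^R)^{-1}$. The fraction of wrong guesses is therefore at most
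\[
(1+e^R)\avg\norm{r_i^k}_\infty=(1+e^R)\big(\norm{\bar g^k}_\infty+\Delta_k/R\big).
\]
We may take $D=2R$, $G=\sqrt p$, $H=R\sqrt p/2$ and $L=p/4$, and we have $\mu=\sqrt{2p}$. Theorem~\ref{thm:main} bounds the mean of $\Delta_k$ by $\cO_R(\sqrt{p/t})$. For $k>t/2\ge p/2$, Lemma~\ref{lem:grad} gives
\[
\norm{\bar g^k-\nabla F(x^*)}_\infty\le\avg|c_i(x_i^k)-c_i(x^*)|\le\frac{|\bG^k-\bG^*|}{\sqrt p}\le\sqrt{\beta_k/2}=\cO_R\big((p/t)^{1/4}\big).
\]
Combining these bounds proves (b).

\medskip\noindent\textbf{(c)}
The vectors $\nabla f_i(x^\natural)$ are independent, have mean zero, and have entries in $[-1,1]$. Hoeffding's lemma gives $\Ex\norm{\nabla F(x^\natural)}_\infty\le\sqrt{2\log(2p)/n}$. Apply Lemma~\ref{lem:floor} with $x=x^*$. \hfill$\square$

\section{Analysis of Arbitrary Protocols}

\subsection{Proof of Theorem~\ref{thm:universal}}

\textbf{(a)}
Fix a transcript, and with it $\hat x$. Let $\mathcal R_i\subseteq\mathcal F_i$ be the set of losses with which client $i$ would send exactly its recorded messages, given the preceding ones. Every input in $\mathcal R_1\times\dots\times\mathcal R_n$ produces this transcript. Following the price construction of \cite{nisan}, define for $u\in\dom$
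\[
\phi_i(u):=\inf_{f\in\mathcal R_i}\ip{\nabla f(\hat x)}{u-\hat x}.
\]
Accuracy on the whole product set gives $\avg\phi_i(u)\ge-\varepsilon$, so each $\phi_i(u)$ is finite. For the true input, put $z_i(u):=\ip{\nabla f_i(\hat x)}{u-\hat x}-\phi_i(u)$. Then
\[
z_i(u)\ge0,\qquad\avg z_i(u)\le\ip{\nabla F(\hat x)}{u-\hat x}+\varepsilon .
\]
Set $y_i(u):=\frac12(\phi_i(u)-\phi_i(-u))$. Its error is $\frac12|z_i(u)-z_i(-u)|\le\frac12(z_i(u)+z_i(-u))$. The mean error is thus at most $-\ip{\nabla F(\hat x)}{\hat x}+\varepsilon\le\norm{\nabla F(\hat x)}_*+\varepsilon$.

\medskip\noindent\textbf{(b)}
We assume that inputs and messages take values in standard Borel spaces, so that conditional distributions exist. Initially the pairs (loss, private coins) of the different parties are independent. Given the earlier messages, each new message is a function of one pair, so conditioning on it preserves independence. Hence $f_1,\dots,f_n$ are independent given the transcript.

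The observer draws $f_1',\dots,f_n'$ independently from these conditional distributions and sets $y_i:=\nabla f_i'(\hat x)$. Let $F'$ be the mean of the $f_i'$. For $\zeta\in\{\pm1\}^n$, let $F^\zeta$ be the mean of the losses obtained by using $f_i$ where $\zeta_i=1$ and $f_i'$ where $\zeta_i=-1$. For each $\zeta$, the pair $(F^\zeta,\hat x)$ has the same distribution as $(F,\hat x)$. Fix $u\in\dom$ and put
\[
M(u):=\tfrac12\ip{\nabla F(\hat x)+\nabla F'(\hat x)}{u-\hat x},\qquad d_i(u):=\ip{\nabla f_i(\hat x)-y_i}{u-\hat x}.
\]
Then $\ip{\nabla F^\zeta(\hat x)}{u-\hat x}=M(u)+\frac1{2n}\sum_i\zeta_id_i(u)$. For independent uniform signs $\zeta_i$, the accuracy assumption gives
\begin{equation}\label{eq:hybrid}
\Pr\Big[M(u)+\frac1{2n}\sum_i\zeta_id_i(u)<-\varepsilon\Big]\le\delta .
\end{equation}

We bound the same probability from below with the block argument of \cite{montgomery}. A Rademacher sum of variance $s^2$ has fourth moment at most $3s^4$. By the Paley-Zygmund inequality and symmetry, it is at most $-s/2$ with probability at least $\frac3{32}>\frac1{11}$. Split the clients into $k$ blocks of size at most $2n/k$, and apply this in each block. With the Cauchy-Schwarz inequality we get, for every fixed $d\in\R^n$,
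\[
\Pr\Big[\sum_i\zeta_id_i\le-\sqrt{\tfrac{k}{8n}}\sum_i|d_i|\Big]\ge11^{-k}.
\]
Comparing with \eqref{eq:hybrid}, we see that
\begin{equation}\label{eq:onesided}
\avg|d_i(u)|\le\sqrt{32n/k}\,\big(M(u)+\varepsilon\big)
\end{equation}
fails with probability at most $11^k\delta$.

Finally, $\ip{\nabla f_i(\hat x)-y_i}{u}=\frac12(d_i(u)-d_i(-u))$, and
\[
\tfrac12\big(M(u)+M(-u)\big)\le\tfrac12\big(\norm{\nabla F(\hat x)}_*+\norm{\nabla F'(\hat x)}_*\big).
\]
The last two norms have the same distribution. We apply \eqref{eq:onesided} to $u$ and $-u$, exclude the events that either norm exceeds $\theta$, and use $\sqrt{32}\le6$. \hfill$\square$

\subsection{Proof of Corollary~\ref{cor:universal}}

Let $\varepsilon$ and $\delta$ be the stated accuracy and failure probability. Take
\[
k=\min\{n,\lfloor\tfrac15\log(1/\delta)\rfloor\},\qquad\theta=3R\sqrt{2\log(2p^2)/n}+2\varepsilon .
\]
Then $11^k\delta\le\sqrt\delta\to0$ and $k/\log p\to\infty$. Lemma~\ref{lem:floor} and Hoeffding's inequality give $\Pr[\norm{\nabla F(\hat x)}_*>\theta]\le\delta+1/p$.

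Apply Theorem~\ref{thm:universal}(b) with $u$ equal to $R$ times the $j$th unit vector. With probability $1-o(1)$, uniformly in $j$, the mean error in coordinate $j$ is $\cO(\sqrt{(\log p)/k})=o(1)$. The guess $-\sign(y_{ij})$ differs from $v_{ij}$ only if the error in that entry is at least $(1+e^R)^{-1}$. So the expected fraction of wrong guesses is $o(1)$ in each coordinate, uniformly in $j$. \hfill$\square$

\subsection{Tightness of Theorem~\ref{thm:universal}(b)}\label{app:tight}

Let $\dom=[-1,1]$, $0<\varepsilon\le1$ and $\sigma^2=n\varepsilon^2/(8\log(2/\delta))$. Take $f_i(x)=\frac12(x-a_i)^2$ with independent $a_i\sim N(0,\sigma^2)$. Each client sends $a_i+z_i$, with independent $z_i\sim N(0,\sigma^2)$. The output $\hat x$ is the projection of the mean $\bar a+\bar z$ onto $\dom$.

The projection inequality gives $\gap(\hat x)\le2|\bar z|$, which exceeds $\varepsilon$ with probability at most $\delta$. If $|\bar a|\le1$, then $|\nabla F(\hat x)|\le|\bar z|$. Hence $\Pr[\norm{\nabla F(\hat x)}_*>\varepsilon]\le2\delta$, and Theorem~\ref{thm:universal}(b) applies with $\theta=\varepsilon$.

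Given the transcript, the gradients $\hat x-a_i$ are independent Gaussians of variance $\sigma^2/2$. Conditionally on the transcript and the observer's coins, each estimate is therefore off by more than $\sigma/3$ with probability at least $\frac12$, independently across clients. So with probability $1-e^{-\Omega(n)}$, every observer has mean error
\[
\Omega(\sigma)=\Omega\big(\varepsilon\sqrt{n/\log(2/\delta)}\big).
\]
This matches the upper bound. \hfill$\square$

\end{document}
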